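\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\floatname{algorithm}{Method}

\title[Kaczmarz detection of corruptions of all sizes]{A Kaczmarz Method that Detects Sparse Corruptions with Probability Independent of Their Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Haddock and Needell showed that repeated rounds of the randomized Kaczmarz method can detect $s$ corrupted equations in a linear system with unit rows, assuming only that the uncorrupted rows have smallest singular value $\sigma>0$. Their success probability per round is roughly $(\epsilon^*/\|\ve x^*\|)^{2s/\sigma^2}$, where $\ve x^*$ is the true solution and $\epsilon^*$ is the smallest corruption. Under the same assumption we give a Kaczmarz method whose rounds succeed with probability at least $(1-\delta)e^{-(1+\delta)s/\sigma^2}$, for any $\delta\in(0,1)$. The bound depends neither on the corruption values nor on the accuracy requested. The method stores no equations, and for fixed $\delta$ and $s/\sigma^2$ its time and memory are of the same order as before. It also tolerates dense noise. No algorithm can reduce the exponent by more than a factor $1/\log 2\approx1.44$.
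\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\mathbb R^{m\times n}$ be a tall matrix with rows of unit norm, and suppose that we observe $\ve b=A\ve x^*+\ve b_C$, where $\ve b_C$ has $s$ nonzero entries in arbitrary positions and of arbitrary sizes. The task is to find the corrupted equations and the \emph{pseudo-solution} $\ve x^*$. We are interested in systems so large that a solver should read one equation at a time and keep only a small number of vectors.

The standard solver of this kind is the randomized Kaczmarz (RK) method, which repeatedly projects its iterate onto the hyperplane of a random equation. On a consistent system, each step multiplies the expected squared error by at most $1-\sigma_{\min}^2(A)/m$ \cite{SV}. With noise in $\ve b$, the error decreases until it is proportional to the noise \cite{Nee}. One projection onto a corrupted equation, however, can undo all earlier progress.

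Haddock and Needell \cite{HN} run $W$ independent rounds of RK and mark the $d\ge s$ equations with largest residual after each round. Write $A_*$ for the matrix of uncorrupted rows and $\epsilon^*$ for the smallest magnitude of a corruption. Their main result \cite[Theorem 2]{HN} says that all corrupted equations are marked with probability at least $1-(1-p_0)^W$, where
\[
p_0=(1-\delta)\Big(\frac{m-s}{m}\Big)^{k^*},\qquad
k^*=\bigg\lceil\frac{\log\Gamma}{-\log\big(1-\sigma^2_{\min}(A_*)/(m-s)\big)}\bigg\rceil,\qquad
\Gamma=\frac{4\|\ve x^*\|^2}{\delta(\epsilon^*)^2}.
\]
Here $k^*$ is the length of a round, and we consider the nontrivial case $\Gamma>1$. Since $\sigma_{\min}^2(A_*)\le(m-s)/n$ and $-\log(1-t)\le t/(1-t)$,
\begin{equation}\label{eq:old}
p_0\le(1-\delta)\exp\Big(-\big(1-\tfrac1n\big)\big(1-\tfrac sm\big)\frac{s}{\sigma^2_{\min}(A_*)}\,\log\Gamma\Big).
\end{equation}
Thus one small corruption, or a distant starting point, makes the guarantee arbitrarily weak.

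Later work obtains convergence under stronger hypotheses. Quantile RK \cite{HNRS} tolerates a constant fraction of corruptions when $A$ is a suitable random matrix. Steinerberger \cite{Ste} gave a deterministic condition, which requires all row submatrices of a prescribed size to be well conditioned. Recent papers treat the detection of corruptions by quantile RK \cite{SHR}, streaming data \cite{BCC}, and small subsamples \cite{CLNY}. Chen et al.\ \cite{CCH} study general residual-dependent sampling weights. Their general bound has an error floor proportional to $\|\ve b_C\|^2$, which they remove for threshold weights under further conditions. To our knowledge, $p_0$ has remained the best guarantee for a row-action method when one assumes only that $A_*$ has full column rank.

Outside the row-action setting, one can sample $n$ equations and hope that none is corrupted, as in RANSAC \cite{FB}. If they are drawn by volume sampling \cite{DW}, the Cauchy--Binet formula shows that this happens with probability
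\begin{equation}\label{eq:vol}
\det(A_*^TA_*)/\det(A^TA)\ge\exp\big(-s/\sigma_{\min}^2(A_*)\big).
\end{equation}
The samplers of \cite{DW,ALV} preprocess the entire matrix and perform dense linear algebra on $n\times n$ blocks. We use \eqref{eq:vol} as a benchmark for what can be done with those resources.

\subsection{Contribution}

We remove the factor $\log\Gamma$ from \eqref{eq:old} without adding any assumption on the system (Theorem~\ref{thm:main}). The exponent we obtain is within a factor $1+\delta$ of the one on the right of \eqref{eq:vol}, although our method forgets each sampled equation immediately. The guarantee persists when the other equations are noisy (Theorem~\ref{thm:noise}).

We also show that the exponent is optimal among all algorithms up to a factor $1/\log2$ (Theorem~\ref{thm:lower}). This determines the number of corruptions that can always be detected, up to the same factor (Corollary~\ref{cor}). A new method is needed, because the rounds of \cite{HN} really do fail as $\Gamma\to\infty$ (Proposition~\ref{prop}).

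Several ingredients come from earlier work. The multiple round scheme and Lemma~\ref{lem:horizon} are from \cite{HN}. Screening rows by their residuals is the idea behind \cite{HNRS,CCH}, and \cite{SHR} uses past residuals to decide which rows to trust. Geometrically decreasing scales are classical in subgradient methods \cite{Gof}. Our scores are multiplicative weights \cite{AHK} driven by Gaussian noise, in the spirit of Eldan's stochastic localization \cite{Eld}. Bounding relative entropy by the energy of a drift is also standard; see \cite{Leh}. The new parts are the scoring rule and the potential function that bounds this energy by about $s/\sigma_{\min}^2(A_*)$.

\subsection{Notation}

We mostly follow \cite{HN}. The rows of $A$ are $\ve a_i^T$, with $\|\ve a_i\|=1$ in the Euclidean norm. Let $I=\operatorname{supp}(\ve b_C)$, $s=|I|$ and $\epsilon^*=\min_{i\in I}|(\ve b_C)_i|$. For $D\subset[m]$, the matrix $A_{D^C}$ consists of the rows outside $D$, so $A_*=A_{I^C}$. Logarithms are natural unless a base is shown.

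The method is given $\delta\in(0,1)$, a target accuracy $r>0$, and bounds $d,\sigma,R$ with
\[
s\le d\le m,\qquad 0<\sigma\le\sigma_{\min}(A_*),\qquad R\ge\max(\|\ve x^*\|,r).
\]
These are standing assumptions. We put $\kappa^2=m/\sigma^2$ and $\mu=1+d/\sigma^2$, and note that $\kappa\ge1$ and $\mu\le2\kappa^2$.

\section{A Kaczmarz method with random scores}

A round of \cite{HN} must avoid every corrupted equation while the error passes through every scale between $\|\ve x^*\|$ and $\epsilon^*$. Yet a corruption of size $c$ matters only at scales near $c$. At much larger scales it acts as slight noise, and at much smaller scales its residual exposes it. We therefore aim to pay for each corruption only once.

The method uses the parameters
\begin{equation}\label{eq:par}
\begin{gathered}
\eta=\frac{\delta}{30},\qquad \alpha=\frac{8\mu}{\eta^2},\qquad K=\Big\lceil\frac{\kappa^2}{\alpha}\Big\rceil,\qquad \xi=\frac{\eta^2}{\alpha K},\qquad \theta=\frac{\eta\kappa^2}{2\alpha K(1+\xi)},\\
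N=\Big\lceil\frac{3\alpha}{\eta^3}\log\frac{4\alpha}{\eta^2}\Big\rceil,\qquad
\tau_k=R\sqrt{\alpha/\eta}\,(1+\xi)^{-k/2}.
\end{gathered}
\end{equation}
Let $T$ be the least multiple of $K$ with $\tau_T<2r$. Define the truncated residual
\[
\rho_i(\ve z,\tau)=\begin{cases}(\ve a_i^T\ve z-b_i)/\tau&\text{if }|\ve a_i^T\ve z-b_i|\le\tau,\\0&\text{otherwise.}\end{cases}
\]
We keep a list $\mathcal L$ of at most $N$ triples $(\ve z,\tau,\ve g)$, each holding a past iterate, its threshold and a Gaussian vector. The \emph{score} of equation $i$ is
\begin{equation}\label{eq:score}
\ell_i=\sum_{(\ve z,\tau,\ve g)\in\mathcal L}\Big[\sqrt\eta\,\rho_i(\ve z,\tau)\,\ve a_i^T\ve g-\eta\big(\tfrac12+2\eta\big)\rho_i(\ve z,\tau)^2\Big].
\end{equation}
Scores are not stored. Each is computed from $\mathcal L$ when its equation is sampled.

\begin{algorithm}[ht]
\caption{Scored Kaczmarz}\label{SK}
\begin{algorithmic}[1]
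\Procedure{SK}{$A,\ve b,d,\sigma,R,r,\delta$}
\State $\ve x_0=\ve 0$, $\mathcal L=\emptyset$; draw $j_0$ uniformly from $\{0,\dots,N-1\}$
\For{stages $j=1,\dots,T/K$}
\State draw $l$ uniformly from $\{(j-1)K,\dots,jK-1\}$
\For{$k=(j-1)K,\dots,jK-1$}
\State draw $i$ uniformly from $[m]$ and compute $\ell_i$ by \eqref{eq:score}
\State with probability $\min(1,e^{\ell_i})$ set $\ve x_{k+1}=\ve x_k-\theta\tau_k\rho_i(\ve x_k,\tau_k)\ve a_i$
\State otherwise set $\ve x_{k+1}=\ve x_k$
\EndFor
\State draw $\ve g\sim\mathcal N(\ve0,\mathrm{Id}_n)$ and append $(\ve x_l,\tau_l,\ve g)$ to $\mathcal L$
\State if $j\equiv j_0\pmod N$, empty $\mathcal L$
\EndFor
\State \textbf{return} $\ve x_T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Multiple Round Scored Kaczmarz}\label{MRSK}
\begin{algorithmic}[1]
\Procedure{MRSK}{$A,\ve b,d,\sigma,R,r,\delta,W$}
\For{$t=1,\dots,W$}
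\State $\ve x^t=\mathrm{SK}(A,\ve b,d,\sigma,R,r,\delta)$
\State let $D_t$ index the $d$ largest entries of $|A\ve x^t-\ve b|$
\EndFor
\State \textbf{return} $S=D_1\cup\dots\cup D_W$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Every nonzero update is a Kaczmarz step with relaxation parameter $\theta$. To see why scores built from pure noise can help, imagine that $\ve g$ had mean $\sqrt\eta(\ve z-\ve x^*)/\tau$. Apart from the correction $2\eta$, each summand of \eqref{eq:score} would then be a log-likelihood ratio for the hypothesis that equation $i$ is correct. The method cannot generate such vectors, since it does not know $\ve x^*$. We show that the imagined process converges, and that its relative entropy with respect to the actual process is at most about $s/\sigma^2$, however long the round is.

\subsection{Main Results}

Lemma~\ref{lem:horizon} recalls that an accurate iterate reveals the corruptions. Lemma~\ref{lem:round}, our central estimate, bounds the probability that a round produces one. Theorems~\ref{thm:main} and~\ref{thm:best} combine the two, and Theorem~\ref{thm:noise} allows noise. The proofs are in the appendix.

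\begin{lemma}[cf.\ {\cite[Lemma 1]{HN}}]\label{lem:horizon}
If $\|\ve x-\ve x^*\|<\epsilon^*/2$, then the indices of the $d$ largest entries of $|A\ve x-\ve b|$ include $I$.
\end{lemma}

\begin{lemma}\label{lem:round}
The output of Method~\ref{SK} satisfies
\begin{equation}\label{eq:p}
\PP\big[\|\ve x_T-\ve x^*\|<r\big]\ge p:=(1-\delta)\exp\Big(-(1+\delta)\frac{s}{\sigma^2}\Big).
\end{equation}
The method samples $T$ equations, spends $O(Nn)$ operations on each, and stores $O(Nn)$ numbers, where
\[
T=O\Big(\delta^{-4}\kappa^2\log\frac{2\mu R}{\delta r}\Big),\qquad N=O\Big(\delta^{-5}\mu\log\frac{2\mu}{\delta}\Big).
\]
\end{lemma}

Neither $R$ nor $r$ appears in $p$. The overhead $N$ depends only on $\delta$ and $d/\sigma^2$. When these are fixed, a round takes $O(n\kappa^2\log(2R/r))$ time and $O(n)$ memory, as RK does on a consistent system.

\begin{theorem}\label{thm:main}
Let $r\le\epsilon^*/2$ and $W\ge1$. With probability at least
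\[
1-\Big[1-(1-\delta)\,e^{-(1+\delta)s/\sigma^2}\Big]^W,
\]
Method~\ref{MRSK} returns a set $S\supset I$, so that $\ve x^*$ solves the equations outside $S$. In every case $|S|\le dW$.
\end{theorem}

Take $\sigma=\sigma_{\min}(A_*)$. By \eqref{eq:old}, this bound exceeds that of \cite[Theorem 2]{HN} as soon as $(1-\frac1n)(1-\frac sm)\log\Gamma>1+\delta$. The number of rounds required drops from about $\Gamma^{s/\sigma^2}$ to about $e^{s/\sigma^2}$.

Discarding $S$ is useful only when $dW\le m-n$, and even then the remaining system may be rank deficient. Since higher accuracy now costs nothing in probability, a rank condition removes both limitations.

\begin{theorem}\label{thm:best}
Suppose that $\sigma':=\min_{|D|=d}\min_{\|\ve v\|=1}\|A_{(I\cup D)^C}\ve v\|$ is positive, and let $r\le\sigma'\epsilon^*/(2\sqrt m)$. In Method~\ref{MRSK}, let $t$ minimize $\|(A\ve x^t-\ve b)_{D_t^C}\|$. With probability at least $1-(1-p)^W$ we have $I\subset D_t$, and $\ve x^*$ is the unique solution of the $m-d$ equations outside $D_t$.
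\end{theorem}

The value of $\sigma'$ enters only the logarithm in $T$.

\begin{theorem}\label{thm:noise}
Suppose instead that $\ve b=A\ve x^*+\ve b_C+\ve w$, where $\ve w$ vanishes on $I$, and that $r\ge\max\big(2\|\ve w\|_\infty,\ 3\|\ve w\|/(\eta^2\sigma)\big)$. Then the output of Method~\ref{SK} satisfies
\[
\PP\big[\|\ve x_T-\ve x^*\|<r\big]\ge(1-\delta)\,e^{-(1+\delta)d/\sigma^2}.
\]
\end{theorem}

One may take $r=O(\delta^{-2}\kappa\|\ve w\|_\infty)$. For fixed $\delta$, this is the order of the error bound of \cite{Nee} for RK run on the uncorrupted equations alone.

\section{Optimality and Comparisons}

\subsection{A limit for all algorithms}

The hypotheses of Theorem~\ref{thm:main}, like those of \cite{HN}, allow the same data to have several explanations. This limits what any algorithm can guarantee.

\begin{theorem}\label{thm:lower}
Let $L,q\ge1$ be integers and $\delta\in(0,1)$. There is a system $(A,\ve b)$ with $m=2q(2^L-1)$ unit rows that has $2^L$ possible pseudo-solutions. Each has $s=qL$ and $\sigma^2_{\min}(A_*)\ge(1-\delta)q$, and all share the same $\|\ve x^*\|$ and $\epsilon^*$. For any randomized algorithm given these data:
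\begin{enumerate}
\item if it returns a vector $\ve x$, then $\PP[\|\ve x-\ve x^*\|<\epsilon^*/2]\le2^{-L}$ for one of the pseudo-solutions;
\item if it returns a set $S$ of at most $M$ equations, then $\PP[I\subset S]\le(M/q)2^{-L}$ for one of them.
\end{enumerate}
\end{theorem}

So the base $e$ in \eqref{eq:p} cannot be replaced by any number below $2$. Taking $M=sW$ gives the same conclusion for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor}
Fix $\delta\in(0,1)$ and let $m/\sigma^2\to\infty$.
\begin{enumerate}
\item If $s\le(1-\delta)\sigma^2\log(m/\sigma^2)$, then Method~\ref{MRSK} with $d=s$, $r\le\epsilon^*/2$ and suitable $W$ marks $o(m)$ equations, which include $I$ with probability $1-o(1)$.
\item On the class of systems with $s\le(1-\delta)^{-1}\sigma^2\log_2(m/\sigma^2)$, no algorithm marking at most $m/4$ equations can guarantee $I\subset S$ with probability above $1/2$.
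\end{enumerate}
\end{corollary}

\subsection{Comparison to Existing Methods}

The dependence of $p_0$ on $\Gamma$ is a property of RK itself.

\begin{proposition}\label{prop}
Let $d\ge2$, $m\ge4d$ and $0<\epsilon<1/2$. There is an $m\times3$ system with $s=d$, $\sigma^2_{\min}(A_*)=d/2$, $\|\ve x^*\|=1$ and $\epsilon^*=\epsilon$ with the following property. For every $k$, the probability that $W$ rounds of $k$ RK steps from $\ve 0$, each marking the $d$ largest residuals, mark all of $I$ is at most $W(2\epsilon)^{0.3}$.
\end{proposition}

On this system each of our rounds succeeds with probability at least $(1-\delta)e^{-2(1+\delta)}$, for every $\epsilon$. The system has $m-2s$ uncorrupted rows that span only a plane, so the condition of \cite{Ste} fails for every quantile.

The comparison is different for Gaussian matrices with a small constant fraction of corruptions. There $s/\sigma^2$ is of order $n$, and the guarantees for quantile methods are much stronger than ours. Theorem~\ref{thm:lower} shows that such guarantees must use more about $A$ than $\sigma_{\min}(A_*)$.

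\subsection{Implementation considerations}

The inputs are bounds on the quantities that also define $k^*$. Crude values of $R$ and $r$ lengthen a round only logarithmically and leave $p$ unchanged. The constants in \eqref{eq:par} were chosen to keep the proof short and are too large for practical use. We report no numerical experiments.

\section{Conclusion}

A Kaczmarz round can reach any prescribed accuracy on a corrupted system with probability about $e^{-s/\sigma^2}$, wherever the corruptions lie and whatever their sizes. No algorithm can guarantee more than about $2^{-s/\sigma^2}$. We leave open the optimal base between $2$ and $e$, and whether \eqref{eq:p} can be achieved with a number of stored vectors independent of $d/\sigma^2$.

\appendix
\section{Proofs of Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:horizon}]
We have $|\ve a_i^T(\ve x-\ve x^*)|<\epsilon^*/2$ for all $i$. Hence $|\ve a_i^T\ve x-b_i|$ is less than $\epsilon^*/2$ for $i\notin I$ and greater than $\epsilon^*/2$ for $i\in I$.
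\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round} and Theorem~\ref{thm:noise}]
The cost bounds follow from \eqref{eq:par}, since $1/\xi\le(\kappa^2+\alpha)/\eta^2=O(\delta^{-4}\kappa^2)$.

For Lemma~\ref{lem:round}, set $\ve w=\ve0$ and $\lambda=s/\sigma^2$. For Theorem~\ref{thm:noise}, set $\lambda=d/\sigma^2$. In both cases let
\[
\ve c=\ve b-A\ve x^*,\qquad X_k=\|\ve x_k-\ve x^*\|^2/\tau_k^2.
\]
Then $\alpha X_0\le\eta$ and $\theta\le\eta/2$. Also $\tau_T\ge r$, because $\tau_{T-K}\ge2r$ and $(1+\xi)^K\le4$. The index $l$ has no effect on the steps of its own stage, so we regard it as drawn at the end of that stage.

\smallskip\noindent\emph{Step 1: a second law for the run.}
Say that the run \emph{exits} at the first $k\le T$ with $X_k>1/4$. Let $k_e$ be this index, or $T$ if there is no exit. Let $\mathcal E$ be the event that there is no exit. On $\mathcal E$ we have $\|\ve x_T-\ve x^*\|\le\tau_T/2<r$, so it suffices to bound $\PP[\mathcal E]$ from below.

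Let $\QQ$ be the law of the run with one change. At the end of each stage, $\ve g$ is drawn from $\mathcal N(\ve h,\mathrm{Id}_n)$, where $\ve h=\sqrt\eta(\ve x_l-\ve x^*)/\tau_l$ if no exit has occurred so far, and $\ve h=\ve0$ otherwise. All expectations below are under $\QQ$. Let $\ve h_j,\ve g_j$ be the vectors of stage $j$. Averaging over $l$ in each stage gives
\begin{equation}\label{eq:H}
H:=\E\sum_j\frac{\|\ve h_j\|^2}{2}\le\frac{\eta}{2K}\,\E\sum_{k<k_e}X_k.
\end{equation}

\smallskip\noindent\emph{Step 2: a potential for the scores.}
Condition on $j_0$. The times at which $\mathcal L$ is emptied divide the run into \emph{epochs}. Put $\zeta=\eta/\sqrt\alpha\le1/2$. In an epoch leading from $\ve x_{k_0}$ to $\ve x_{k_1}$, call $i\in I$
\[
\text{\emph{small} if }|c_i|\le\zeta\tau_{k_1},\qquad\text{\emph{large} if }|c_i|>2\tau_{k_0},\qquad\text{\emph{active} otherwise.}
\]
Let $\mathcal A$ be the set of active indices, and let $\mathcal G$ consist of $I^C$ and the small indices. Throughout the epoch, $|c_i|\le\tau_k/2$ for $i\in\mathcal G$.

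Let $F(\ell)=e^\ell$ for $\ell\le0$ and $F(\ell)=1+\ell$ for $\ell\ge0$. Define
\[
V=\frac1{\sigma^2}\Big[\sum_{i\in\mathcal A}F(\ell_i)+\sum_{i\in\mathcal G}\big(F(\ell_i)-1-\ell_i\big)\Big].
\]
Every term is nonnegative, and $V=|\mathcal A|/\sigma^2$ at the start of the epoch. The function $y\mapsto F(\log y)$ is concave and differentiable on $(0,\infty)$. Its tangent line at $y=e^\ell$ gives
\begin{equation}\label{eq:tangent}
F(\ell+\Delta)\le F(\ell)+\min(1,e^\ell)\,(e^\Delta-1)\qquad(\ell,\Delta\in\mathbb R).
\end{equation}

\smallskip\noindent\emph{Step 3: one iteration.}
Condition on the run up to the start of step $k$, and suppose that $k<k_e$. Write
\[
\rho_i=\rho_i(\ve x_k,\tau_k),\qquad u_i=\ve a_i^T(\ve x_k-\ve x^*)/\tau_k,\qquad v_i=c_i/\tau_k,\qquad\varphi_i=\min(1,e^{\ell_i}).
\]
Then $|\rho_i|\le1$ and $|u_i|\le1/2$. Consequently $\rho_i=0$ for large $i$, and $\rho_i=u_i-v_i$ for $i\in\mathcal G$.

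An accepted update with row $i$ gives $X_{k+1}=(1+\xi)(X_k-2\theta\rho_iu_i+\theta^2\rho_i^2)$, and a rejected one gives $X_{k+1}=(1+\xi)X_k$. By \eqref{eq:par}, $\alpha\xi=\eta^2/K$ and $2\alpha(1+\xi)\theta/m=\eta/(K\sigma^2)$. Therefore
\begin{equation}\label{eq:xstep}
\alpha\,(\E X_{k+1}-X_k)=\frac{\eta^2}{K}X_k-\frac{\eta}{K\sigma^2}\sum_{i\in\mathcal A\cup\mathcal G}\varphi_i\Big(\rho_iu_i-\frac\theta2\rho_i^2\Big).
\end{equation}

Let $V_k\ge0$ be the expected value that $V$ would take if $(\ve x_k,\tau_k,\ve g)$ were appended to the current list, with $\ve g\sim\mathcal N(\sqrt\eta(\ve x_k-\ve x^*)/\tau_k,\mathrm{Id}_n)$. The resulting increment $\Delta_i$ of $\ell_i$ is Gaussian, with mean $\eta\rho_iu_i-\eta(\frac12+2\eta)\rho_i^2$ and variance $\eta\rho_i^2$. So $\E e^{\Delta_i}=e^y$ with $y=\eta\rho_i(u_i-2\eta\rho_i)$. Since $|y|\le\eta|\rho_i|\le1$,
\[
\E e^{\Delta_i}-1\le y+y^2\le\eta(\rho_iu_i-\eta\rho_i^2).
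\]
For $i\in\mathcal G$, we use $\rho_i=u_i-v_i$ and $\rho_i^2\le2u_i^2+2v_i^2$ to get
\[
\E\Delta_i=\eta\Big(\frac{u_i^2-v_i^2}{2}-2\eta\rho_i^2\Big)\ge\eta\big(\tfrac12-4\eta\big)u_i^2-\eta v_i^2.
\]
Moreover $\sum_{i\in\mathcal G}u_i^2\ge\sigma^2X_k$, because $\mathcal G\supset I^C$. These three bounds and \eqref{eq:tangent} give
\begin{equation}\label{eq:vstep}
V_k-V\le\frac\eta{\sigma^2}\sum_{i\in\mathcal A\cup\mathcal G}\varphi_i(\rho_iu_i-\eta\rho_i^2)-\eta\big(\tfrac12-4\eta\big)X_k+\frac{\eta}{\sigma^2}\sum_{i\in\mathcal G}v_i^2.
\end{equation}
Divide \eqref{eq:vstep} by $K$ and add \eqref{eq:xstep}. The terms $\varphi_i\rho_iu_i$ cancel, and the terms $\varphi_i\rho_i^2$ have a nonpositive coefficient because $\theta/2\le\eta$. We obtain
\begin{equation}\label{eq:drift}
\alpha(\E X_{k+1}-X_k)+\frac{V_k-V}{K}\le-(1-10\eta)\frac{\eta X_k}{2K}+\beta_k,\qquad\beta_k:=\frac{\eta}{K\sigma^2}\sum_{i\in\mathcal G}\frac{c_i^2}{\tau_k^2}.
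\end{equation}

\smallskip\noindent\emph{Step 4: summing over the run.}
During a stage that begins at index $k'$, the value of $V$ is fixed. For $k'\le k\le\min(k'+K,k_e)$, set
\[
Y=\alpha X_k+\Big(1-\frac{k-k'}{K}\Big)V+\frac1K\sum_{k'\le l<k}V_l.
\]
Then $Y\ge\alpha X_k$. Until the exit, $Y$ changes in three ways.
\begin{itemize}
\item In step $k$, its conditional expected change is the left side of \eqref{eq:drift}.
\item At the end of a stage, $K^{-1}\sum_lV_l$ is replaced by the value of $V$ after the new triple is appended. Since $l$ is uniform, the conditional expected change is zero.
\item When a new epoch begins, $V$ is replaced by $|\mathcal A|/\sigma^2$ for that epoch. As $V\ge0$, this raises $Y$ by at most $|\mathcal A|/\sigma^2$.
\end{itemize}
There are finitely many changes, and all are integrable. We sum them up to the moment $\ve x_{k_e}$ is computed, average over $j_0$, and apply \eqref{eq:H}:
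\begin{equation}\label{eq:sum}
\alpha\,\E X_{k_e}+(1-10\eta)H\le\eta+\E\sum_{\text{epochs}}\frac{|\mathcal A|}{\sigma^2}+\E\sum_{k<T}\beta_k.
\end{equation}
The two sums on the right range over the whole run and depend only on $j_0$.

For the first sum, fix $i\in I$. The epochs in which $i$ is active are consecutive, and a boundary $k$ between two of them satisfies $|c_i|/2\le\tau_k<|c_i|/\zeta$. The number of multiples $k$ of $K$ in this range is at most
\[
1+\frac{\log(4/\zeta^2)}{K\log(1+\xi)}\le1+\frac{2\alpha}{\eta^2}\log\frac{4\alpha}{\eta^2}\le\eta N.
\]
Each is a boundary between epochs with probability at most $1/N$. So $i$ is active in at most $1+\eta$ epochs on average, and the first sum contributes at most $(1+\eta)s/\sigma^2$.

For the second sum, the geometric series gives, for every $k_1$,
\[
\frac\eta K\sum_{k<k_1}\tau_k^{-2}\le\frac{\eta}{K\xi}\,\tau_{k_1}^{-2}=\frac\alpha\eta\,\tau_{k_1}^{-2}.
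\]
If $i\in I$ is ever small, take $k_1$ to be the end of the last epoch in which it is small. Its total contribution is then at most $\alpha\zeta^2/(\eta\sigma^2)=\eta/\sigma^2$. The indices outside $I$ contribute nothing when $\ve w=\ve0$. In Theorem~\ref{thm:noise}, taking $k_1=T$ shows that they contribute at most
\[
\frac{\alpha\|\ve w\|^2}{\eta\sigma^2r^2}\le\frac{\alpha\eta^3}{9}\le\eta\mu=\eta(1+\lambda).
\]

In both cases the right side of \eqref{eq:sum} is at most $B:=2\eta+(1+3\eta)\lambda$, and $B\le2\mu$. Since $X_{k_e}>1/4$ outside $\mathcal E$, we conclude that
\begin{equation}\label{eq:two}
1-\QQ[\mathcal E]\le\frac{4B}{\alpha}\le\eta^2,\qquad H\le\frac{B}{1-10\eta}.
\end{equation}

\smallskip\noindent\emph{Step 5: returning to the actual law.}
The two laws differ only in the conditional means of the $\ve g_j$. Hence
\[
\Lambda:=\log\frac{d\QQ}{d\PP}=\sum_j\frac{\|\ve h_j\|^2}{2}+Z,\qquad Z=\sum_j\ve h_j^T(\ve g_j-\ve h_j).
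\]
Under $\QQ$, the terms of $Z$ are martingale differences, so $\E Z=0$ and $\E Z^2=2H$. By Cauchy--Schwarz and \eqref{eq:two},
\[
\E[1_{\mathcal E}\Lambda]\le H-\E[1_{\mathcal E^C}Z]\le H+\eta\sqrt{2H}\le(1+\eta)H+\eta/2.
\]
Jensen's inequality, applied conditionally on $\mathcal E$, now yields
\begin{align*}
\PP[\mathcal E]=\E[1_{\mathcal E}e^{-\Lambda}]&\ge\QQ[\mathcal E]\exp\Big(-\frac{(1+\eta)H+\eta/2}{\QQ[\mathcal E]}\Big)\\
&\ge(1-\eta^2)\exp\Big(-\frac{H}{1-\eta}-\eta\Big)\ge(1-\eta^2)\exp\Big(-\frac{B}{1-11\eta}-\eta\Big).
\end{align*}
As $\eta\le1/30$, we have $B/(1-11\eta)\le4\eta+(1+23\eta)\lambda$. Thus
\[
\PP[\mathcal E]\ge(1-6\eta)e^{-(1+23\eta)\lambda}\ge(1-\delta)e^{-(1+\delta)\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rounds are independent. By Lemma~\ref{lem:round}, with probability at least $1-(1-p)^W$ some round has $\|\ve x^t-\ve x^*\|<r\le\epsilon^*/2$. Lemma~\ref{lem:horizon} then gives $I\subset D_t\subset S$.
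\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
With probability at least $1-(1-p)^W$, some round $t'$ has $\|\ve x^{t'}-\ve x^*\|<r$. Deleting its $d$ largest residuals leaves a norm no greater than deleting those in $I$. For the selected round $t$ it follows that
\[
\sigma'\|\ve x^t-\ve x^*\|\le\|(A\ve x^t-\ve b)_{D_t^C}\|\le\|A_*(\ve x^{t'}-\ve x^*)\|<\sqrt m\,r\le\sigma'\epsilon^*/2.
\]
By Lemma~\ref{lem:horizon}, $I\subset D_t$. The matrix $A_{D_t^C}$ has full column rank because $\sigma'>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Index the $n=2^L-1$ coordinates by the words $v$ over $\{+1,-1\}$ of length $|v|<L$, and let $t>0$ be small. For a word $w$ of length $L$, define $\ve x^w$ by $x^w_v=t^{|v|}w_{|v|+1}$ if $v$ is a prefix of $w$, and $x^w_v=0$ otherwise. Define affine functions recursively by
\[
\chi_\emptyset=1,\qquad\chi_{(v,\pm1)}(\ve x)=\tfrac12\big(\chi_v(\ve x)\pm t^{-|v|}x_v\big).
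\]
By induction, $\chi_v(\ve x^w)$ is $1$ if $v$ is a prefix of $w$ and $0$ otherwise. For each $v$, the system contains $q$ copies of each of the two equations
\[
x_v=t^{|v|}\chi_v(\ve x),\qquad x_v=-t^{|v|}\chi_v(\ve x),
\]
scaled to have unit rows.

The vector $\ve x^w$ satisfies exactly one of these two equations if $v$ is a prefix of $w$, and both otherwise. So it violates $s=qL$ equations. The linear part of $t^{|v|}\chi_v$ has one coefficient of magnitude $(t/2)^j$ for each $1\le j\le|v|$, and no others. Choosing one satisfied equation for each $v$ therefore gives an $n\times n$ matrix that tends to the identity as $t\to0$. For small $t$, this shows $\sigma_{\min}^2(A_*)\ge(1-\delta)q$ for every $w$. The scaling of an equation depends only on $|v|$, so $\epsilon^*$ does not depend on $w$, and neither does $\|\ve x^w\|$.

The algorithm's output has the same law for every $w$. If $w\ne w'$, some equation is satisfied by $\ve x^w$ and violated by $\ve x^{w'}$, so $\|\ve x^w-\ve x^{w'}\|\ge\epsilon^*$. A returned vector thus succeeds for at most one $w$. Next, the $q$ equations with $|v|=L-1$ that $\ve x^w$ violates are violated by no other $\ve x^{w'}$. A returned set of size at most $M$ thus succeeds for at most $M/q$ words. Averaging over the $2^L$ words proves both claims.
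\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (1) we have $p\ge(1-\delta)\kappa^{-2+2\delta^2}$. Take $W=\lceil\kappa^{2-\delta^2}\rceil$. Then $pW\to\infty$ and $sW/m\le W\kappa^{-2}\log\kappa^2\to0$, and Theorem~\ref{thm:main} applies.

For (2), use Theorem~\ref{thm:lower} with $\sigma^2=(1-\delta)q$. Then $m/\sigma^2\ge2^L$, so $s=qL$ lies in the stated range. Also $M=m/4<q2^{L-1}$, so the success probability is below $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\ve x^*=(-1,0,0)$ and write $\ve y=\ve x-\ve x^*$. The uncorrupted equations are $d$ copies of each of $\frac12y_1\pm\frac{\sqrt3}2y_2=0$ and $m-3d$ copies of $y_3=0$. The corrupted ones are $d-1$ copies of $y_1=1$ and one copy of $y_3=\epsilon$. Then $A_*^TA_*=\operatorname{diag}(d/2,\,3d/2,\,m-3d)$.

RK starts at $\ve y=(1,0,0)$. We always have $y_3\in\{0,\epsilon\}$, so the equation $y_3=\epsilon$ has residual at most $\epsilon$. The three equations in $\ve z=(y_1,y_2)$ describe the sides of the equilateral triangle with vertices $(0,0)$ and $(1,\pm1/\sqrt3)$. Projection onto a side keeps $\ve z$ in this triangle. One of the two uncorrupted sides is at distance at least $\|\ve z\|/2$ from $\ve z$, and it has $d$ copies. So a round can mark $y_3=\epsilon$ only if it ends with $\|\ve z\|\le2\epsilon$.

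We have $\|\ve z\|\ge1$ at the start and after each projection onto $y_1=1$. A projection onto an uncorrupted side shrinks $\|\ve z\|$ by at most a factor $2$. Hence at least $\log_2(1/(2\epsilon))$ steps must use a side of the triangle, and the last $\lceil\log_2(1/(2\epsilon))\rceil$ of them must all be uncorrupted. Given which steps use a side, each of them is independently uncorrupted with probability $2d/(3d-1)\le4/5$. A round therefore marks $y_3=\epsilon$ with probability at most $(2\epsilon)^{\log_2(5/4)}\le(2\epsilon)^{0.3}$. A union bound over the rounds finishes the proof.
\end{proof}

\end{document}
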